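# Bayesian smoothing of photon-limited images by ties across scales: a statistical collage theorem

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider a multiscale prior under which a block of an image may be tied to a shrunken copy of a larger part of the same image. The copies come from a pilot estimate that is updated in stages, and each posterior mean is computed exactly. For intensities bounded away from 0 and $\infty$, the risk is bounded by a multiple of the collage error plus a logarithmic penalty per block. This holds simultaneously for all collages whose load, a contraction factor, is at most a constant below 1. No estimator has this property at load 1.

The estimator therefore adapts to unknown fractal edges. Let a piecewise constant image with quasi-self-similar edges of dimension $D\in[1,2)$ be deformed by a $C^\alpha$ diffeomorphism, $\alpha>1$. With $n$ photons and sufficiently fine pixels, the squared Hellinger risk is $O\{(\log n/n)^\gamma\}$, where $\gamma=\alpha(2-D)/\{\alpha(2-D)+D\}$. The computing time is polynomial for $\alpha$ below any preset bound. Under a non-degeneracy condition the exponent is optimal, even if the undeformed image is known. If $\alpha\le2$ and the edges recur locally without rotation, nearly linear time suffices and smooth shading is allowed.

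*Keywords*: Bayesian smoothing; Collage theorem; Fractal edges; Minimax rate; Multiscale models; Self-similarity

## 1. Introduction

A photon-limited image records few photons in each pixel, so counts must be pooled before structure can be seen. Bayesian multiscale methods pool them along a quad tree (Kolaczyk, 1999; Esch *et al.*, 2004). White and Ghosal (2011) used the Chinese restaurant process (CRP) to tie the intensities of sibling blocks. Their method has a closed form posterior, tunes itself and needs no list of edge shapes. In their simulations it was competitive with platelets. Their theory concerns a fixed number of pixels.

When the pixels shrink as the photon count $n$ grows, ties between siblings meet a barrier. They cannot place any structure inside a block that received no photons, which limits the resolution to $n^{-1/2}$. Methods that are supplied with edge shapes pass this barrier. For $C^\alpha$ edges the minimax rate is $n^{-\alpha/(\alpha+1)}$ (Korostelev and Tsybakov, 1993). In their respective models it is nearly attained by wedgelets and platelets for $\alpha\le2$ (Donoho, 1999; Willett and Nowak, 2003, 2007), by bandlets (Dossal *et al.*, 2011) and by priors on boundary curves (Li and Ghosal, 2017). These results need the edges to be smooth curves. For edges of dimension $D>1$, the usual approximation by dyadic squares gives only $n^{-(2-D)/2}$, up to logarithms.

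In this paper a block may be tied to a larger window of the same image, so that the image supplies its own edge shapes. Describing an image by shrunken copies of itself is the idea of fractal coding (Barnsley, 1988; Jacquin, 1992). Davis (1998) explained its success by the scale invariance of edges. Ghazel *et al.* (2003) and Zontak *et al.* (2013) used the idea for denoising, and Freedman and Fattal (2011) used nearby windows for upscaling. Yamaguti (2026) learns such codes from density maps. We know of no minimax theory for these methods. For non-local means, which compares patches of equal size, the rates obtained by Maleki *et al.* (2012) and Arias-Castro *et al.* (2012) do not benefit from the smoothness of an edge.

The difficulty is that the windows must themselves be estimated, and their errors are copied with them. However, shrinking a window by a factor $\rho$ divides the area of an error by $\rho^2$, whereas only about $\rho^D$ blocks need to copy from any one place. Copying thus contracts errors, and we show that the contraction survives when the ties must be inferred from the data. This gives a statistical version of Barnsley's collage theorem. From it we obtain, for bounded intensities and fine enough pixels, optimal exponents for smooth deformations of unknown self-similar edges. For smooth curves these exponents are the classical ones. For $D>1$ they appear to be new.

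Section 2 describes the method. Section 3 contains the collage theorem, the rates and the lower bounds. Examples are given in Section 4 and concluding remarks in Section 5.

## 2. Model and methodology

### 2.1. Bayesian multiscale statistical model

The image occupies the unit square, extended periodically as in cycle spinning (Coifman and Donoho, 1995). It has $N=m^2$ pixels, where $m\ge2$ is a power of 2. The counts are independent Poisson variables, and there is no point spread function. We condition on the total count $n\ge2$. The photons are then a sample from a density $f$, and only their pixels are recorded.

Let $P$ denote averaging over pixels, and put $p=Pf$ and $\ell=\log(mn)$. We write $g(B)=\int_Bg$, $|B|$ for area and $\|\cdot\|$ for the $L^2$-norm. The losses are
$$\mathrm{KL}(p,g)=\int p\log(p/g),\qquad H^2(f,g)=\int(\sqrt f-\sqrt g)^2 .$$
Recall that $H^2\le\min(\mathrm{KL},2)$ for densities.

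A *block* is a dyadic square made of pixels. Each block $B$ other than a pixel has a finite dictionary of *ties* $(w,s)$. Here $w$ maps $B$ into the plane and $s\in(0,1]$ is the strength of the tie. For a positive pixel image $g$, a tie defines the probability density
$$u_B^g=\frac{1-s}{|B|}+s\,\frac{P(g\circ w)}{\int_Bg\circ w}\qquad\text{on }B. \tag{1}$$
We assume that each dictionary has at most $(mn)^A$ members, for a constant $A$. Two dictionaries will be used.

(a) *Square windows*, $\mathcal S$. Let $B$ have side $b$ and put $R=3+\lceil\log n\rceil$. The map $w$ is a dilation and translation taking $B$ onto a square $W$ of pixels with side $\rho b$, where $\rho\in\{2,4,8,\dots\}$. The window $W$ must lie in the square of side $Rb$ concentric with $B$. Every such window is allowed with $s=1$. Windows concentric with $B$ are also allowed with $s=1/\rho$.

(b) *Polynomial windows*, $\mathcal P_k$. Here $s=1$. Take a polynomial map of degree at most $k$ in the displacement from the centre of $B$, whose coefficients are multiples of $m^{-2}$ in $[-m,m]$. Then $w(y)$ is its value at the centre of the dyadic square of side $m^{-2}$ containing $y$. This makes the integrals in (1) finite sums.

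### 2.2. Prior distributions

Fix a pilot image $g$, and let $[g]_\Lambda$ be $g$ clipped to the interval $[1/\Lambda,\Lambda]$. The prior is generated from the root of the quad tree. Pixels are flat. Any other block takes one of three states, each with probability $\frac13$.

(a) It is *flat*, and its photons are uniformly distributed in it.

(b) It is *tied*. A tie is drawn uniformly from its dictionary, and $\Lambda$ is drawn uniformly from the powers of 2 in $[2,n]$. Its photons have density $u_B^{[g]_\Lambda}$.

(c) It is *split*. Its four children receive proportions $\theta_1,\dots,\theta_4$ drawn from the modified CRP prior of White and Ghosal (2011) with $M=1$. The construction continues independently in each child.

The CRP prior is a finite mixture of Dirichlet distributions. The only other property that we need is that it gives weight $1/24$ to the uniform distribution on the simplex.

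### 2.3. Posterior distributions

Let $X_B$ be the count in $B$, and let $Z_B$ be the marginal likelihood of these photons given that they fall in $B$. For a pixel, $Z_B=|B|^{-X_B}$. Otherwise
$$3Z_B=|B|^{-X_B}+\operatorname*{average}_{w,s,\Lambda}\prod_{\text{pixels }Q\subset B}\bigl(u_B^{[g]_\Lambda}|_Q\bigr)^{X_Q}+E\Bigl(\prod_{i=1}^4\theta_i^{X_{B_i}}\Bigr)\prod_{i=1}^4Z_{B_i}, \tag{2}$$
where the $B_i$ are the children of $B$. The expectation is a finite sum of Dirichlet integrals.

The three terms are proportional to the posterior probabilities of the three states. The posterior mean density on $B$ is the corresponding mixture of three densities: the uniform density, the posterior average of the patterns (1), and the posterior mean densities of the children weighted by the posterior means of the $\theta_i$. This is the recursion used for optional Pólya trees (Wong and Ma, 2010).

For $\mathcal S$, fix $B$, $\rho$ and $\Lambda$. The log-likelihoods of all windows with $s=1$ are obtained by correlating the counts with the logarithm of the $\rho\times\rho$ box sums of $[g]_\Lambda$, and subtracting a normalizing term. The posterior average of their patterns is a second correlation. The fast Fourier transform computes both in $O\{(Rbm)^2\ell\}$ operations. The concentric tie is evaluated directly. Summing over blocks, $\rho$ and $\Lambda$, one posterior mean takes $O(N\ell^6)$ arithmetic operations. For $\mathcal P_k$ with fixed $k$, direct evaluation takes a number of operations polynomial in $N$ and $\ell$.

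### 2.4. Selection of the pilot

Put the photons in random order, and let $J=\lceil\log^2n\rceil$ and $g_0=1$. For $j=1,\dots,J$, set
$$\nu_j=\lfloor n/\{2(J+1-j)^2\}\rfloor$$
and draw $I_j$ uniformly from $\{0,\dots,\nu_j\}$. Let $g_j$ be the posterior mean based on $I_j$ unused photons, with pilot $g_{j-1}$. There are enough photons, because $\sum_j\nu_j<n$.

The estimator is $\hat p=g_J$. With $\mathcal S$ it takes $O(N\ell^8)$ operations once the photons have been allocated. The random sample size is a form of the progressive mixture device (Barron, 1987; Yang and Barron, 1999). Averaging $\hat p$ over repeated randomizations can only reduce the risks below, by convexity.

## 3. Asymptotic behaviour

### 3.1. A statistical collage theorem

A *collage* $T$ is a partition of the image into $|T|$ blocks, called leaves. Each leaf is either flat or equipped with a tie $(w_B,s_B)$. For flat leaves put $u_B^g=1/|B|$. With the true $p$ held fixed, define
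$$Tg=\sum_{B\in T}p(B)\,u_B^g\,1_B,\qquad\Delta(T)=\|p-Tp\|^2 .$$
The *collage error* $\Delta(T)$ measures how well the true image is reproduced by copies of itself.

The *load* $\kappa(T)$ is the smallest $\kappa\ge0$ such that
$$\sum_{B\text{ tied}}s_B\,\frac{p(B)}{\int_Bp\circ w_B}\int_B\psi\circ w_B\le\kappa\int\psi \tag{3}$$
for every pixel image $\psi\ge0$. For square windows of side at most 1,
$$\kappa(T)=\max_x\sum_{B:\,x\in W_B}s_B\,p(B)/p(W_B).$$
It is the largest flux that is copied per unit of flux present.

**Theorem 1.**

(a) Let $\kappa_0<1$, and let $\Lambda\in[2,n]$ be a power of 2. If $1/\Lambda\le p\le\Lambda$, then
$$E\,\mathrm{KL}(p,\hat p)\le C\min_{T:\,\kappa(T)\le\kappa_0}\Bigl\{\Delta(T)+\frac{|T|\,\ell}{n}\Bigr\}, \tag{4}$$
where $C$ depends only on $\kappa_0$, $\Lambda$ and $A$.

(b) For the dictionary $\mathcal S$ and $\Lambda=2$, no estimator satisfies (4) with $\kappa_0=1$ and a constant that is independent of $m$, $n$ and $p$.

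*Proof.* Fix $T$ with $\kappa(T)\le\kappa_0$ and a pilot density $g$. Write $[g]=[g]_\Lambda$.

We first bound the risk of one stage. For a sequence of $X$ photons divided among four children, the marginal likelihood under the uniform Dirichlet prior is at least $\binom{X+3}{3}^{-1}\ge(X+1)^{-3}$ times the maximum likelihood. The tree of $T$ has fewer than $2|T|$ nodes. The required state, tie and value of $\Lambda$ at each node have prior probability at least $e^{-C\ell}$. Hence the marginal density of any $\nu+1\le n$ photons is at least $e^{-C|T|\ell}$ times their likelihood under $T[g]$.

The posterior mean $\hat p_i$ after $i$ photons is the predictive density of the next photon. The chain rule therefore gives
$$\frac1{\nu+1}\sum_{i=0}^{\nu}E\,\mathrm{KL}(p,\hat p_i)\le\mathrm{KL}(p,T[g])+\frac{C|T|\ell}{\nu+1}. \tag{5}$$

Next we show that copying is a contraction. Let $\mathrm{kl}(x,y)=x\log(x/y)-x+y$. For positive functions $u$ and $v$ with integrals $U$ and $V$,
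$$\int\mathrm{kl}(u,v)=U\,\mathrm{KL}(u/U,v/V)+\mathrm{kl}(U,V)\ge U\,\mathrm{KL}(u/U,v/V).$$
The divergence is jointly convex and is reduced by $P$. So on a tied leaf
$$\mathrm{KL}(u_B^p,u_B^{[g]})\le\frac{s_B}{\int_Bp\circ w_B}\int_B\mathrm{kl}(p,[g])\circ w_B .$$
Multiply by $p(B)$, sum over the leaves and apply (3). Clipping moves $g$ towards $p$ at every point, so
$$\mathrm{KL}(Tp,T[g])\le\kappa_0\int\mathrm{kl}(p,[g])\le\kappa_0\,\mathrm{KL}(p,g). \tag{6}$$

Put $u=Tp$ and $v=T[g]$. Both take values in $[\Lambda^{-3},\Lambda^3]$, and
$$\mathrm{KL}(p,v)=\mathrm{KL}(p,u)+\mathrm{KL}(u,v)+\int(p-u)\log(u/v).$$
The first term is at most $\Lambda^3\Delta(T)$. Since $\mathrm{kl}(u,v)\ge(u-v)^2/(2\Lambda^3)$, we have $\int\log^2(u/v)\le2\Lambda^9\mathrm{KL}(u,v)$. For any $\eta>0$, the last term is therefore at most
$$\eta\,\mathrm{KL}(u,v)+\Lambda^9\Delta(T)/(2\eta).$$
Take $\eta=(1-\kappa_0)/2$ and $\tau=(1+\kappa_0)/2$. By (6),
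$$\mathrm{KL}(p,T[g])\le\tau\,\mathrm{KL}(p,g)+C\Delta(T). \tag{7}$$

Let $r_j=E\,\mathrm{KL}(p,g_j)$. The photons of stage $j$ are independent of $g_{j-1}$, so (5) and (7) give
$$r_j\le\tau r_{j-1}+C\Delta(T)+C(J+1-j)^2|T|\ell/n .$$
Now $r_0\le\log\Lambda$, $\tau^J\le C/n$ and $\sum_i(i+1)^2\tau^i<\infty$. Iterating proves assertion (a).

For assertion (b), take $m=n=4^j$ and divide the image into $n$ squares $Q$ of side $2^{-j}$. Let $\chi_Q$ be 1 on the left half of $Q$, $-1$ on its right half and 0 elsewhere, extended periodically. For signs $\omega_Q$, define the pixel densities
$$p_\omega=1+\sum_Q\omega_Q\zeta_Q,\qquad\zeta_Q(x)=\frac1{2j}\sum_{i=0}^{j-1}\chi_Q(2^ix).$$
They lie in $[\frac12,\frac32]$. Let $T$ tie each of the four quadrants to the whole image with strength 1. Then $\kappa(T)=1$. Since $P$ annihilates $\chi_Q(2^j\cdot)$,
$$p_\omega-Tp_\omega=(2j)^{-1}\sum_Q\omega_Q\chi_Q .$$
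The right-hand side of (4) is therefore $O(j^{-2})$.

The $\zeta_Q$ are orthogonal, with $\|\zeta_Q\|^2=1/(4jn)$. Changing one sign changes the law of the sample by $O(j^{-1/2})$ in total variation. Also, $\mathrm{KL}(p_\omega,g)$ dominates a multiple of $\|p_\omega-[g]_2\|^2$. Assouad's lemma (Tsybakov, 2009) shows that, for large $j$, every estimator has risk at least $c/j$ for some $\omega$. This contradicts (4) as $j\to\infty$. ∎

### 3.2. Rates for self-similar edges

Let $1\le D<2$, $\alpha>1$ and $K\ge2$. The $C^\alpha$-norm bounds the derivatives up to order $\lceil\alpha\rceil-1$ and the Hölder constant, with exponent $\alpha-\lceil\alpha\rceil+1$, of the last of them. Put
$$\gamma=\frac{\alpha(2-D)}{\alpha(2-D)+D}.$$
All the images below have a closed edge set $S$ and satisfy the following condition.

*Condition 1.* We have $1/K\le f\le K$. For $0<r\le r'\le1$, the part of $S$ in any disc of radius $r'$ can be covered by $K(r'/r)^D$ discs of radius $r$.

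Thus $O(b^{-D})$ dyadic squares of side $b$ lie within distance $O(b)$ of $S$, and the $\varepsilon$-neighbourhood of $S$ has area $O(\varepsilon^{2-D})$.

For $\alpha\le2$, the class $\mathcal R(D,\alpha,K)$ of *locally recurrent* images consists of the densities satisfying condition 1 and the following two conditions.

*Condition 2.* On every disc that avoids $S$, the $C^\alpha$-norm of $f$ is at most $K$.

*Condition 3.* There are a set $V$ of at most $K$ junctions and a power of two $q\in[2,K]$ with the following property. Let $z\in S$, let $\rho\ge q$ be a power of $q$, and let $K\rho r\le\min\{1,\mathrm{dist}(z,V)\}$. Then there is $z'$ with $|z'-z|\le K\rho r$ such that
$$|f(z'+\rho y)-f(z+y)|\le K\rho r$$
for almost all $y$ with $|y|\le r$ and $\mathrm{dist}(z+y,S)>K(\rho r)^\alpha$.

For any $\alpha>1$, the class $\mathcal Q(D,\alpha,K)$ of *quasi-self-similar* images consists of the densities that are locally constant off $S$ and satisfy condition 1 and the next condition.

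*Condition 4.* For every $z\in S$ and $r\le1/K$ there is a map $F$ on the disc of radius $r$ about $z$ with $f\circ F=f$ almost everywhere on that disc. The rescaled map $G(u)=F(z+ru)$ has $C^\alpha$-norm at most $K$ on the unit disc, and $|G(u)-G(u')|\ge|u-u'|/K$.

Condition 4 is a smooth version of the quasi-self-similarity of Sullivan (1983) and Falconer (1989). The estimator is given none of $S$, $F$, $D$, $\alpha$ or $K$.

**Theorem 2.** Suppose that either

(a) $1<\alpha\le2$, $f\in\mathcal R(D,\alpha,K)$ and the dictionary contains $\mathcal S$, or

(b) $1<\alpha\le k+1$, $f\in\mathcal Q(D,\alpha,K)$ and the dictionary contains $\mathcal P_k$.

Then, with $C$ depending only on $D$, $\alpha$, $K$ and $A$,
$$E\,H^2(f,\hat p)\le C\{(\ell/n)^\gamma+m^{-(2-D)}\}. \tag{8}$$

The second term accounts for the pixels. The bound is $O\{(\log n/n)^\gamma\}$ when $m$ is at least $n^{\gamma/(2-D)}$ and at most a power of $n$. There are then many more pixels than photons, which is the photon-limited regime.

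*Proof.* Let $h$ be the smallest number of the form $2^i$, with $i$ an integer, that is at least
$$\max\{(\ell/n)^{1/\{\alpha(2-D)+D\}},\ m^{-1/\alpha}\}.$$
Since $H^2\le2$, we may assume that $h$ is below any constant determined by the class. Then $m$ and $n$ are large, and $1/m\le h^\alpha\le h/4$.

In both cases $H^2(f,p)\le Cm^{-(2-D)}$, by treating separately the pixels that meet $S$. By Theorem 1 it suffices to construct a collage with
$$|T|\le Ch^{-D},\qquad\Delta(T)\le Ch^{\alpha(2-D)},\qquad\kappa(T)\le\tfrac12. \tag{9}$$
The normalization in (1) is harmless. If $u$ and $v$ take values in $[1/K,K]$ on $B$, the Cauchy–Schwarz inequality gives
$$\|u-v\,u(B)/v(B)\|_{L^2(B)}\le(1+K^2)\|u-v\|_{L^2(B)}. \tag{10}$$
Below, $C_K$ denotes constants that depend only on $K$.

*Case (a).* Let $\rho$ be a power of $q$, to be fixed later, and let $h_0\ge h$ be dyadic with $h_0\asymp h^{D/2}$. Starting at the root, split a block with side $b$ and centre $c$ if $b>h_0$, or if $b>h$ and $\mathrm{dist}(c,S)\le2\rho b$. By condition 1, $|T|\le C(h_0^{-2}+h^{-D})\le Ch^{-D}$.

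A square window map sends pixels onto unions of pixels, so $P(p\circ w)=P(f\circ w)$. By (10), the contribution of a tied leaf to $\Delta(T)$ is therefore at most a multiple of $\int_B(f-v)^2$, where
$$v=(1-s)f(W)/|W|+s\,f\circ w .$$
There are three kinds of leaf.

(i) A leaf with $\mathrm{dist}(c,S)>2\rho b$ is tied to its concentric window with $s=1/\rho$. If $f$ were affine on $W$, then $v$ would equal $f$ on $B$. Hence $|f-v|\le Cb^\alpha$ by condition 2. These leaves contribute at most $Ch_0^{2\alpha}\le Ch^{\alpha D}\le Ch^{\alpha(2-D)}$.

If such a leaf has $b<h_0$, its parent was split for being close to $S$, so $\mathrm{dist}(c,S)\le5\rho b$. Every point $x$ of its window then satisfies $\rho b\le\mathrm{dist}(x,S)\le6\rho b$. Including $h_0$, at most four values of $b$ are possible for a given $x$. For each value, at most $\rho^2$ windows contain $x$, and each adds at most $K^2\rho^{-3}$ to the load. The load from these leaves is at most $4K^2/\rho$.

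(ii) The other leaves have side $h$. Suppose that the closure of such a leaf contains a point $z\in S$ with $\mathrm{dist}(z,V)\ge2K\rho h$. Apply condition 3 with $r=2h$, and tie the leaf with $s=1$ by
$$w(x)=z'+\rho(x-z)+e,$$
where $|e|\le1/m$ aligns the window with the pixels. The window lies within $4K\rho h$ of $z$, so the tie belongs to $\mathcal S$ for large $n$.

Take $y=x-z+e/\rho$ in condition 3, and use condition 2 to compare $f(x+e/\rho)$ with $f(x)$. This gives $|f\{w(x)\}-f(x)|\le Ch$ for almost all $x\in B$ further than $K(2\rho h)^\alpha+1/m$ from $S$. The leaves have total area $O(h^{2-D})$, so they contribute at most
$$C(h^{4-D}+h^{\alpha(2-D)})\le Ch^{\alpha(2-D)} .$$

If the window of such a leaf contains $x$, its point $z$ lies within $4K\rho h$ of $x$. By condition 1 there are at most $C_K\rho^D$ such leaves, and each adds at most $K^2\rho^{-2}$ to the load. Their load is at most $C_K\rho^{D-2}$.

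(iii) All remaining leaves are flat. Those whose closures avoid $S$ have total area $O(h^{2-D})$, and $f$ varies by $O(h)$ on each. Those whose closures meet $S$ are near $V$, so their number is bounded. The contribution is at most $C(h^{4-D}+h^2)\le Ch^{\alpha(2-D)}$.

The total load is at most $4K^2/\rho+C_K\rho^{D-2}$. Fixing $\rho$ large enough gives (9).

*Case (b).* Let $r$ be a small constant, to be fixed later. Cover $S$ by at most $C_Kr^{-D}$ discs of radius $r/2$ with centres $z_i\in S$. Let $F_i$ be the map of condition 4 on the disc of radius $r$ about $z_i$. It expands distances by a factor of at least $1/(Kr)$, and its image has diameter at most $2K$.

Split every block whose side exceeds $h$ and whose closure meets $S$. Then $|T|\le Ch^{-D}$. Leaves whose closures avoid $S$ are flat and have no error. Every other leaf $B$ has side $h$ and lies in the domain of some $F_i$, to which we assign it.

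Let $v_B$ be the Taylor polynomial of $F_i$ of degree $\lceil\alpha\rceil-1$ at the centre of $B$, with coefficients rounded to multiples of $m^{-2}$. For large $m$ it defines a member $w_B$ of $\mathcal P_k$. On $B$,
$$|w_B-v_B|\le1/m,\qquad|w_B-F_i|\le Ch^\alpha,\qquad|\nabla(v_B-F_i)|\le Ch^{\alpha-1}, \tag{11}$$
where $C$ may depend on $r$. For small $h$, the last bound shows that $v_B$ expands distances on $B$ by a factor of at least $1/(2Kr)$.

If $y$ and $F_i(y)$ are both further than $Ch^\alpha+2/m$ from $S$, then almost everywhere
$$p\{w_B(y)\}=f\{F_i(y)\}=f(y)=p(y).$$
There are boundedly many maps $F_i$, and they are bi-Lipschitz. The exceptional points therefore have total area $O(h^{\alpha(2-D)})$. By (10), $\Delta(T)\le Ch^{\alpha(2-D)}$.

It suffices to check (3) when $\psi$ is the indicator of a pixel $Q$. Fix $i$. At most $C_K$ periodic translates of $Q$ are reached from the leaves assigned to $i$. Fix one of them, and consider the points $y$ in those leaves that $w_B$ maps into it.

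By (11), $F_i(y)$ is within $h$ of the centre of this translate. These points thus form a set of diameter at most $2Krh$, which is less than $h$ for small $r$. The set meets at most four leaves. In each of them, $v_B$ maps the points into a disc of radius $2/m$, so they occupy an area of at most $C_Kr^2|Q|$.

Finally, $p(B)/\int_Bp\circ w_B\le K^2$. Summing over $i$ gives $\kappa(T)\le C_Kr^{2-D}$. Fixing $r$ small enough gives (9). ∎

### 3.3. Lower bounds

A *template* is a density $\phi$ that satisfies condition 1 and is locally constant off $S$. Let $\mathcal D(\phi,\alpha)$ consist of the densities $\phi\circ\Phi$, where $\Phi$ is an area preserving diffeomorphism of the torus with $\|\Phi-\mathrm{id}\|_{C^\alpha}\le\frac14$.

Condition 1 bounds the size of the edges only from above. For lower bounds we use one of two non-degeneracy conditions. With $e_1$ and $e_2$ the co-ordinate vectors, put
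$$\partial_t\phi(x)=\phi(x+te_1+te_2)-\phi(x+te_1)-\phi(x+te_2)+\phi(x).$$

*Condition 5.* For every small $\delta>0$ there is $v$ with $|v|\le\delta$ and $\|\phi(\cdot+v)-\phi\|^2\ge\delta^{2-D}/K$.

*Condition 6.* For every small $t>0$, $\|\partial_t\phi\|^2\ge t^{2-D}/K$.

Condition 6 implies condition 5, with $4K$ in place of $K$.

Call an estimator *flat on empty blocks* if it is a non-negative combination of non-negative pixel images of the following kind. Each image is attached to a cyclic shift of the quad tree, and is constant on every block of that tree that contains no photons. The weights may depend on the data.

The smoother of White and Ghosal (2011) has this property, however its smoothing parameters are selected, with or without cycle spinning. Inside an empty block the splits keep their prior distribution, under which they are independent and each proportion has mean $\frac14$.

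**Theorem 3.** Let $\phi$ be a template. There is $c>0$ such that the following assertions hold for all large $n$ and all $m$.

(a) Under condition 5, for fixed $\alpha>1$, every estimator $\hat f$ satisfies
$$\sup_{f\in\mathcal D(\phi,\alpha)}E\,H^2(f,\hat f)\ge cn^{-\gamma}.$$
This holds even if $\hat f$ uses $\phi$ and the exact positions of the photons.

(b) Under condition 6, every estimator that is flat on empty blocks has risk $E\,H^2(\phi,\hat f)\ge cn^{-(2-D)/2}$ at $f=\phi$.

Note that $\gamma>(2-D)/2$ for every $\alpha>1$.

*Proof.* For a square $Q$, let $aQ$ be the concentric square with $a$ times its side.

For assertion (a), take a dyadic $h\asymp n^{-1/\{\alpha(2-D)+D\}}$ and put $\delta=c_1h^\alpha$, where $c_1$ is a small constant. Let $v$ be given by condition 5. Divide the dyadic squares of side $h$ into 16 classes according to their indices modulo 4. One class $\{Q_j\}$ carries at least $1/16$ of $\|\phi(\cdot+v)-\phi\|^2$. The squares $3Q_j$ are disjoint.

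Take a smooth divergence-free vector field supported inside $3Q_j$ and equal to $v$ on $2Q_j$. It is obtained by multiplying the linear stream function of $v$, centred in $Q_j$, by a fixed cut-off function rescaled to $Q_j$. Its time 1 map $\Phi_j$ preserves area, is the identity outside $3Q_j$ and is translation by $v$ on $Q_j$. By rescaling, the derivatives of $\Phi_j-\mathrm{id}$ of order $i\ge0$ are $O(\delta h^{-i})$. So the composition of any subset of the $\Phi_j$ is within $Cc_1$ of the identity in $C^\alpha$. For small $c_1$ this gives a hypercube of densities in $\mathcal D(\phi,\alpha)$.

Let $d_j=H^2(\phi\circ\Phi_j,\phi)$. The two densities differ only in $3Q_j$ and within distance $C\delta$ of $S$. Condition 1 gives
$$d_j\le C\delta^{2-D}h^D\le1/(4n)$$
for small $c_1$. Neighbouring vertices of the hypercube therefore give samples at total variation distance at most $(nd_j)^{1/2}\le\frac12$. Assouad's argument, applied on the disjoint sets $3Q_j$, bounds the maximal risk below by $\sum_jd_j/8$. By the choice of the class, this is at least $c\delta^{2-D}\asymp n^{-\gamma}$.

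For assertion (b), take a dyadic $b\asymp n^{-1/2}$ and put $t=\varepsilon b$, where $\varepsilon<1$ is a small constant. The function $\partial_t\phi$ vanishes outside the $O(b^{-D})$ dyadic squares $Q$ of side $b$ for which $3Q$ meets $S$. For each of these, $5Q$ contains no photon with probability at least $(1-25Kb^2)^n\ge c$.

On this event, every shifted block of side $b$ that meets $3Q$ is empty. Hence on $3Q$
$$\hat f=\sum_ia_i1_{Q_i},\qquad a_i\ge0,\qquad b^2\sum_ia_i\le\int_{5Q}\hat f,$$
where the $Q_i$ are axis-parallel squares of side $b$. If $b<1/m$, the same representation holds because $\hat f$ is constant on pixels.

Since $\int|\partial_t1_{Q_i}|=4t^2$, it follows that
$$\int_Q|\partial_t\phi|\le4\int_{3Q}|\hat f-\phi|+4\varepsilon^2\int_{5Q}\hat f\le8\int_{5Q}|\hat f-\phi|+100K\varepsilon^2b^2 .$$
On the event, $\int_{5Q}|\hat f-\phi|$ is thus at least the non-random number
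$$e_Q=\tfrac18\Bigl(\int_Q|\partial_t\phi|-100K\varepsilon^2b^2\Bigr)_+\le Cb^2 .$$
By condition 6 and the boundedness of $\phi$,
$$\sum_Qe_Q\ge(c\varepsilon^{2-D}-C\varepsilon^2)\,b^{2-D}.$$
Fix $\varepsilon$ so that the coefficient is positive.

Write $H_Q^2=\int_{5Q}(\sqrt{\hat f}-\sqrt\phi)^2$. The Cauchy–Schwarz inequality gives $\int_{5Q}|\hat f-\phi|\le H_Q(H_Q+10b\sqrt K)$, so $H_Q^2\ge ce_Q^2/b^2$ on the event. The squares $5Q$ have bounded overlap. Therefore
$$E\,H^2(\phi,\hat f)\ge cb^{-2}\sum_Qe_Q^2\ge cb^{D-2}\Bigl(\sum_Qe_Q\Bigr)^2\ge cb^{2-D}.\qquad∎$$

## 4. Examples

The quasi-self-similar classes are stable under deformation. If $\phi\in\mathcal Q(D,\alpha,K)$ and $\Phi$ is a $C^\alpha$ diffeomorphism, the maps $\Phi^{-1}\circ F\circ\Phi$, restricted to slightly smaller discs, satisfy condition 4 for $\phi\circ\Phi$. Hence $\mathcal D(\phi,\alpha)\subset\mathcal Q(D,\alpha,K')$ for some $K'$.

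Suppose that $\phi$ also satisfies condition 5, that $\alpha\le k+1$, and that $m$ is of the order of a sufficiently large power of $n$. Theorems 2 and 3 then show that $\hat p$, with dictionary $\mathcal P_k$, is within a factor $O\{(\log n)^\gamma\}$ of the minimax risk over $\mathcal D(\phi,\alpha)$. Not knowing the template costs at most this factor.

### 4.1. Smooth edges

Let $S$ be a finite union of $C^\alpha$ arcs, $1<\alpha\le2$, that meet only at their end points and at non-zero angles. Let $V$ be the set of end points, and let $f$ be bounded away from 0 and $\infty$ and satisfy condition 2.

For large $K$, the disc of radius $\rho r$ about $z$ in condition 3 meets only one arc. That arc and its tangent at $z$ are within $C(\rho r)^\alpha$ of each other. If $z+y$ is further than $K(\rho r)^\alpha$ from $S$, the segment from $z+y$ to $z+\rho y$ avoids $S$. Condition 3 therefore holds with $z'=z$. Thus $D=1$, and square windows attain the platelet exponent $\alpha/(\alpha+1)$ without being given any lines or planes.

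A piecewise constant image bounded by disjoint closed $C^\alpha$ curves belongs to $\mathcal Q(1,\alpha,K)$ for some $K$, for any $\alpha>1$. Take $F=\Psi^{-1}(c\Psi/r)$, where $c$ is a small constant and $\Psi$ straightens the curve near $z$, with $\Psi(z)=0$.

Along an oblique part of an edge with a non-zero jump, there is a set of points $x$, with area of order $t$, for which exactly one of the four points in $\partial_t\phi(x)$ lies on a given side. So condition 6 holds. In particular the CRP smoother has risk at least $cn^{-1/2}$ on a bright disc.

### 4.2. Carpets

Let $q\ge8$ be a power of 2, and divide the unit square into $q^2$ cells. Label each cell dark, bright or repeating. Require that all cells along the border are dark, that at least one cell is bright, and that $q^D$ cells are repeating, with $1<D<2$. Fill each repeating cell with a reduced copy of the whole picture. Giving dark and bright two different positive intensities defines a density $\phi$.

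Call the unit square and all its nested copies *repeating squares*. Let $S$ be the closure of the union of their $q\times q$ grids. A disc of radius $r'$ meets $O\{(r'/t)^D\}$ repeating squares of side $t\le r'$. The grids of larger squares contribute only $O(1)$ lines to it. Summing over $t\ge r$ gives condition 1.

We next show that every disc of radius $r$, with $K\rho r\le1$, has an exact copy magnified by $\rho$ within distance $C\rho r$. A disc that crosses the border of the unit square is dark, and the claim is clear. Otherwise let $Q$ be the smallest repeating square containing the disc, and let $t$ be its side.

If $t\le4q^2r$, the ancestor of $Q$ with side $\rho t$ contains the required copy.

If $t>4q^2r$, the disc meets the repeating cells of $Q$ only in their dark borders. On the disc, $\phi$ is then constant, or constant on each side of one cell edge, or constant on the four quadrants at one grid vertex. The first case is immediate, on moving by $O(\rho r)$ within the same cell or taking the corresponding cell of an ancestor. For the other two, let $Q'$ be the smallest repeating square that contains $Q$ and has side at least $8q^2\rho r$. The same pattern holds within distance $8\rho r$ of the corresponding edge or vertex of the grid of $Q'$. The pattern is invariant under dilation, so the magnified disc fits there, after sliding along the edge by $O(\rho r)$ if necessary.

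Now let $f=a\cdot(\phi\circ\Phi)$ be a density, where $a$ is a positive $C^\alpha$ shading, $\Phi$ is a $C^\alpha$ diffeomorphism and $1<\alpha\le2$. Put $\zeta=\Phi(z)$. Let $\zeta'$ be the centre of the magnified copy of a disc of radius $Cr$ about $\zeta$, and put $z'=\Phi^{-1}(\zeta')$. For $|y|\le r$,
$$\Phi(z'+\rho y)=\zeta'+\rho\{\Phi(z+y)-\zeta\}+O\{(\rho r)^\alpha\},$$
and $a$ changes by $O(\rho r)$ between $z+y$ and $z'+\rho y$. This gives condition 3 with $V$ empty. So $f\in\mathcal R(D,\alpha,K)$ for some $K$.

For condition 6, take the repeating squares whose side is between $q^2t$ and $q^3t$. Their number is of order $t^{-D}$. In each, consider the upper right corner of the rightmost bright cell in the highest row that has one. On a square of side $t$ at this corner, $|\partial_t\phi|$ equals the jump between dark and bright.

For example, $D=\frac32$ and $\alpha=2$ give $\gamma=\frac25$. This exponent is optimal and is attained in nearly linear time, whereas the CRP smoother cannot exceed $\frac14$.

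### 4.3. Julia sets

Take a hyperbolic complex polynomial whose filled Julia set has non-empty interior, and scale that set to lie well inside the square. Let $\phi$ take one positive value on it and another outside.

We use two standard facts (Sullivan, 1983; Przytycki and Urbański, 2010). First, the Julia set $S$ carries a measure giving mass of order $r^D$ to each small disc of radius $r$ centred on it, where $1\le D<2$. Second, each such disc is mapped by an iterate of the polynomial onto a set whose diameter is of the order of a fixed small constant, and this iterate is univalent on the doubled disc.

The first fact gives condition 1. The filled set is completely invariant, so the second fact and Koebe's distortion theorem give condition 4 for every $\alpha$. By compactness and the second fact, each small disc centred on $S$ contains discs of comparable size inside and outside the filled set. Averaging over $|v|\le\delta$, on order $\delta^{-D}$ disjoint discs of radius $\delta/2$, gives condition 5. The conclusion at the start of this section therefore applies to deformed Julia sets of this type.

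## 5. Conclusions

Ties between siblings cannot resolve detail below the spacing of the photons. Ties across scales can, because they take that detail from larger windows where it has been observed. The closed form recursion is retained, and no smoothing parameter needs to be tuned. For bounded intensities the estimator competes with every collage whose load is bounded below 1, and this threshold cannot be raised for any estimator.

The upper and lower rates differ by a power of $\log n$, and we have not determined whether this factor is necessary for adaptation. The proofs need a positive background and do not allow a point spread function. Nearly linear time is proved only for square windows, since the polynomial dictionary is very large. The results concern rates, and the constants are not optimized. Performance on real images remains to be studied.
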